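# Honest Feedback from a List of Bets: An Elementary Proof of the Peer-Prediction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller, Resnick, and Zeckhauser proved that transfers can make honest reporting a strict Nash equilibrium when risk-neutral raters have finitely many possible signals, the signal distribution is known, and different signals imply different beliefs about a peer's signal. We give a five-sentence proof that uses no scoring rule. The center lists finitely many bets on the peer's report and places those that the rater's own report makes acceptable. An honest report selects exactly the bets that do not lose in expectation, and every false report selects one that does. The proof only adds, subtracts, and compares probabilities. The same argument elicits any prescribed partition of a continuous signal into finitely many intervals, for any finite number of product types with positive densities and strictly monotone likelihood ratios.

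## 1 Introduction

A diner who rates a restaurant reports something that nobody else can check. A site that wants to reward her for candor has only other diners' ratings to go on, and paying her for agreement may lead her to repeat the popular verdict. Miller, Resnick, and Zeckhauser (2005), henceforth MRZ, showed that comparison with a peer can nevertheless be made to work. Their main theorem, Proposition 1, concerns risk-neutral raters with finitely many possible signals and a known common prior. If no two signals lead to the same beliefs about a peer's signal, then suitable transfers make honesty a strict Nash equilibrium.[^1]

MRZ prove the theorem by paying according to a strictly proper scoring rule, and they refer to the literature for the fact that such rules exist. A self-contained version must supply that fact. The shortest way we know is to take the quadratic rule of Brier (1950) and complete a square; see Selten (1998). Kamble, Shah, Marn, Parekh, and Ramchandran (2015, Section 3) give another short proof. They reward a match in inverse proportion to the square root of its probability and apply the Cauchy–Schwarz inequality. Each of these proofs chooses a nonlinear formula and then verifies an inequality for it, including the case of equality.

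This paper removes that step. A strictly proper rule separates each belief from a continuum of alternatives, whereas the center need only separate finitely many beliefs. A finite list of bets does so, with the posterior probabilities themselves as prices. The only optimization left is to observe that the best selection from a list of numbers takes all the positive ones and none of the negative ones.

The underlying idea of making choices on an agent's behalf, as her report directs, is old. It appears in Becker, DeGroot, and Marschak (1964) and is developed in general form by Chambers and Lambert (2021) and Azrieli, Chambers, and Healy (2021). Our closest antecedents are Savage (1971) and Schervish (1989), who represent scoring rules as mixtures of trades or threshold decisions. Side bets on other agents' reports are central to Crémer and McLean (1988), and Baillon (2017) and Baillon and Xu (2021) use simple bets to elicit binary signals. Lambert and Shoham (2009) and Frongillo and Witkowski (2017) characterize geometrically what can be elicited with finitely many reports. Our contribution is a particular finite list that makes the MRZ theorem, including strictness, evident without calculation.

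Section 2 gives the proof and applies it to effort and to coarse reports. Section 3 compares it with the earlier proofs and states its limitations. Section 4 concludes. Appendix A proves two auxiliary lemmas, neither of which is used in the main proof.

## 2 A Betting Mechanism for Honest Feedback

We work in the MRZ model. A product has an unknown type $t\in\{1,\dots,T\}$, where $T\ge2$, drawn with probability $p(t)>0$. There are at least three raters, and possibly countably many. Rater $i$ privately observes a signal $S^i$ in a finite set $S$ with $M\ge 2$ elements. Given $t$, the signals are independent, and each equals $s$ with probability $f(s|t)>0$. The distributions $p$ and $f$ are common knowledge among the raters and the center. For distinct raters $i$ and $j$, write

$$g(b|s)=\Pr(S^j=b\mid S^i=s).$$

The raters simultaneously report elements of $S$, and the center pays transfers that depend on the reports. Each rater maximizes her expected transfer. Truthful reporting is a *strict Nash equilibrium* if, when the others are truthful, each rater with each signal $s$ expects strictly more from reporting $s$ than from reporting any $a\neq s$.

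We borrow MRZ's running example. There are two equally likely types, $H$ and $L$, and two signals, $h$ and $l$, with $f(h|H)=.85$ and $f(h|L)=.45$. Then $g(h|h)\approx.712$ and $g(h|l)\approx.536$. Both exceed one half, so a flat reward for matching an honest peer would lead a rater to report $h$ whatever she saw.

### 2.1 The Base Case

The theorem's hypothesis, a standing assumption in MRZ, is the following.

**Definition:** Signals are *stochastically relevant* if $g(\cdot|a)\ne g(\cdot|s)$ whenever $a\neq s$.

As MRZ observe, the hypothesis almost always holds.

**Lemma 1:** *For $T\geq 2$, the parameters $(p,f)$ at which stochastic relevance fails lie in a closed set of Lebesgue measure zero.*

To define the mechanism, assign to each rater some other rater, called her reference rater. The center offers one ticket for each pair of signals $(b,c)$:

> Ticket $(b,c)$ costs $g(b|c)$ and pays 1 if the reference rater reports $b$. A rater who reports $a$ thereby buys every ticket $(b,c)$ whose price is at most $g(b|a)$.

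Her transfer is her winnings less the cost of her tickets.

**Proposition 1 (MRZ):** *If signals are stochastically relevant, then some transfers, namely those just defined, make truthful reporting a strict Nash equilibrium.*

**Proof of Proposition 1:** To a rater with signal $s$ and a truthful reference rater, ticket $(b,c)$ yields expected profit $g(b|s)-g(b|c)$. Reporting $s$ therefore buys exactly the tickets whose expected profit is nonnegative. If $a\ne s$, then $g(\cdot|a)$ and $g(\cdot|s)$ differ and both sum to one, so $g(b|a)>g(b|s)$ for some $b$. Reporting $a$ buys ticket $(b,a)$, whose expected profit is negative. Hence reporting $a$ yields strictly less than the sum of all the nonnegative expected profits, which is what reporting $s$ yields. ■

In the example there are four tickets.

| Pays if the peer reports | Price | Bought by report | Expected profit, signal $h$ | Expected profit, signal $l$ |
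|---|---|---|---|---|
| $h$ | .536 | $h$ or $l$ | $+.176$ | $0$ |
| $h$ | .712 | $h$ only | $0$ | $-.176$ |
| $l$ | .288 | $h$ or $l$ | $0$ | $+.176$ |
| $l$ | .464 | $l$ only | $-.176$ | $0$ |

After either signal, an honest rater expects about $.176$. A dishonest rater acquires a losing ticket and expects zero.

The proof uses neither conditional independence nor symmetry among raters. It applies to any joint distribution of finite signals, with a separate price list for each rater, provided her signal is stochastically relevant for that of her reference rater.

### 2.2 Effort, Participation, and Budget Balance

MRZ adjust their transfers in three ways. Their adjustments rely on strict incentives alone, so they apply to the tickets as well.

**Proposition 2 (MRZ):** *Suppose signals are stochastically relevant and acquiring one costs $\kappa>0$. If the transfers above are multiplied by a large enough $\alpha$, then acquiring a signal and reporting it honestly is a rater's best response when the others do so.*

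**Proof of Proposition 2:** Let $U(a|s)$ be the unscaled expected transfer from report $a$ given signal $s$. Compared with reporting $a$ uninformed, acquiring a signal and reporting it honestly gains

$$\alpha\sum_{s}\Pr(S^i=s)\,\bigl[U(s|s)-U(a|s)\bigr]-\kappa .$$

By Proposition 1 the sum is positive for each of the finitely many $a$, so all these gains are positive for large $\alpha$. Once she has a signal, Proposition 1 shows that she reports it honestly. ■

To cover the cost of participating, the center can add $\alpha M^2+\kappa$ to every transfer, since there are $M^2$ tickets and each costs at most $\alpha$ after scaling. If instead the aim is budget balance among $n\ge3$ raters, number them modulo $n$, let $i+1$ be the reference rater for $i$, and charge $i$ for the ticket transfer made to $i+1$. That charge depends only on the reports of $i+1$ and $i+2$, so it leaves $i$'s incentives unchanged.

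### 2.3 Coarse Reports of Continuous Signals

Now let signals lie in $(0,1)$, with positive densities $f(s|t)$, and let them remain independent given the type. Assume the strict monotone likelihood ratio property (MLRP): for $u>t$, the ratio $f(s|u)/f(s|t)$ is strictly increasing in $s$. A rater may report only which of $K\ge2$ intervals, or bins, contains her signal.

For two product types, MRZ's Proposition 3 constructs one partition that can be elicited. Its proof relates distances between beliefs about types to distances between beliefs about reports, and then invokes a theorem of Friedman (1983) on the quadratic rule. MRZ ask whether coarse reports can be elicited in richer environments. Under MLRP, tickets handle any finite number of types and any cutoffs. We need one standard consequence of that property.

**Lemma 2:** *With $T\ge2$, positive densities, and strict MLRP, the probability $\Pr(S^j\ge c\mid S^i=s)$ is strictly increasing in $s$ for each $c\in(0,1)$ and $j\ne i$.*

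**Proposition 3:** *Suppose there are $T\ge2$ types, with positive densities satisfying strict MLRP. For any cutoffs $0<c_1<\dots<c_{K-1}<1$, there are transfers under which reporting one's true bin is a Nash equilibrium. The true bin is the unique best response at every signal other than a cutoff.*

**Proof of Proposition 3:** Number the bins from the bottom, and assign each cutoff to the bin above it. Put $q(s)=\Pr(S^j\ge c_{K-1}\mid S^i=s)$. For $k=1,\dots,K-1$, ticket $k$ costs $q(c_k)$ and pays 1 if the reference rater reports the top bin. Reporting bin $m$ buys tickets $1,\dots,m-1$.

Given signal $s$ and a truthful reference rater, ticket $k$ yields expected profit $q(s)-q(c_k)$. By Lemma 2 this has the sign of $s-c_k$. The true bin thus buys exactly the tickets with nonnegative expected profit, and so is optimal. If $s$ is not a cutoff, no ticket has expected profit zero, and every other selection is strictly worse. ■

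For example, bins of equal length can always be elicited under these assumptions. With two bins, the argument reduces to indifference at the cutoff together with monotonicity. Frongillo, Kash, and Monroe (2025) use those conditions to find the equilibrium thresholds of given mechanisms. Here the center knows the distributions and sets prices to obtain the thresholds it wants.

## 3 Issues in Comparing the Proofs

### 3.1 Doing Without a Scoring Rule

Each proof of Proposition 1 must show that a false report loses money. The table records how this is done.

| Transfers | Nonlinear formula | Why a false report loses |
|---|---|---|
| Logarithmic rule | Logarithm | Gibbs' inequality and its equality case |
| Spherical rule | Division by a norm | Cauchy–Schwarz and its equality case |
| Kamble et al. | Inverse square root | Cauchy–Schwarz and its equality case, using conditional independence |
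| Quadratic rule | Sum of squares | The loss rearranges to $\sum_b\bigl(g(b\vert s)-g(b\vert a)\bigr)^2$ |
| Tickets | None; only sums and comparisons | It buys a ticket priced above its value |

No choice of strictly proper rule could dispense with the middle column. Suppose a scoring rule were affine in the forecast along some line segment of distributions. A forecaster whose belief is the midpoint would expect from the truth exactly the average of what she expects from the two endpoints. One endpoint would then do at least as well as the truth. So no strictly proper rule is piecewise affine, while the ticket transfers are piecewise affine in the numbers $g(b|s)$.

Savage's representation shows what has been left out. Suppose tickets on each $b$ were offered at every price $z\in[0,1]$, in quantity $dz$. Report $a$ against a reference report $x$ would then earn

$$\sum_b\int_0^{g(b|a)}\bigl(\mathbf 1[x=b]-z\bigr)\,dz=g(x|a)-\tfrac12\sum_b g(b|a)^2,$$

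which is half the quadratic score. The squares come from integrating over a continuum of prices. Proposition 1 needs only finitely many prices, and its proof never evaluates the total.

### 3.2 Limitations

The quadratic proof is itself only a few lines long, and we do not claim to save space over it. The simplification is that there is no formula to discover and no identity or auxiliary inequality to verify. For coarse reports the argument is also shorter than that of MRZ, and the conclusion is stronger.

As in MRZ, the center must know the distributions, and honesty need not be the only equilibrium. We make no claim that the tickets minimize cost or payment variance. Proposition 3 answers MRZ's question about coarse reports only for one-dimensional signals satisfying MLRP.

## 4 Conclusion

Under stochastic relevance, a rater who misreports her signal overstates the probability of something her peer might say. If the center sells her a bet on that event at the probability she has implied, she expects to lose on it. Listing all such bets, and placing those that each report makes acceptable, proves the peer-prediction theorem.

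## A Proofs

**Proof of Lemma 1:** Use as coordinates all but one entry of $p$ and of each $f(\cdot|t)$. Fix $a\ne s$. If $g(\cdot|a)=g(\cdot|s)$, then in particular $g(s|a)=g(s|s)$, and so

$$D=\Pr(S^i=s,S^j=s)\Pr(S^i=a)-\Pr(S^i=a,S^j=s)\Pr(S^i=s)$$

vanishes. Since $\Pr(S^i=x)=\sum_t p(t)f(x|t)$ and $\Pr(S^i=x,S^j=y)=\sum_t p(t)f(x|t)f(y|t)$, the quantity $D$ is a polynomial in the coordinates. It is not the zero polynomial: it equals $1/4$ at any boundary point with $p(1)=1/2$, $f(s|1)=1$, and $f(a|t)=1$ for all $t\geq2$.

The zero set of a nonzero real polynomial is closed. It also has measure zero, by Fubini's theorem and induction on the number of variables. The union of these zero sets over the finitely many pairs $(a,s)$ is the required set. ■

**Proof of Lemma 2:** For $t<u$ and $x<y$, MLRP gives

$$\Delta_{tu}(x,y)=f(y|u)f(x|t)-f(y|t)f(x|u)>0 .$$

Let $w_t=\int_c^1f(y|t)\,dy$. Integrating $\Delta_{tu}$ over $x<c<y$ shows that

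$$0<w_u(1-w_t)-w_t(1-w_u)=w_u-w_t.$$

With $\phi(s)=\sum_tp(t)f(s|t)>0$, the probability in the lemma is $q(s)=\sum_tp(t)f(s|t)w_t/\phi(s)$. For $x<y$,

$$
\begin{aligned}
\phi(x)\phi(y)\,[q(y)-q(x)]
&=\sum_{t,u}p(t)p(u)f(x|t)f(y|u)\,(w_u-w_t)\\
&=\sum_{t<u}p(t)p(u)\,(w_u-w_t)\,\Delta_{tu}(x,y)>0. \qquad\blacksquare
\end{aligned}
$$

[^1]: Our numbering of MRZ's results follows their manuscript of June 15, 2004.
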